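# The Fenchel problem of level sets and Hilbert's fourth problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth pseudoconvex function need not have the level sets of a convex function. We ask whether, near a nonstationary point, it has the level sets of a function that is convex for some projective metric, that is, a metric in which line segments are shortest paths. For two variables the answer is always yes. In any dimension it is yes where the number of vanishing principal curvatures of the level sets is locally constant or at most one. For three or more variables it is no in general: an explicit real-analytic function admits no such metric near the origin, even among merely continuous metrics. Together, these results determine exactly which bounds on the number of vanishing curvatures guarantee a local solution.

**Key Words.** Fenchel problem of level sets, pseudoconvexity, Hilbert's fourth problem, projective Finsler metrics, space of paths.

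## 1. Introduction

The Fenchel problem asks when a nested family of convex sets consists of the lower level sets of a convex function. It goes back to de Finetti and Fenchel (Refs. 1, 2), and further criteria can be found in Refs. 3, 4. For a smooth pseudoconvex function, the answer can be negative in every neighborhood of a point at which the curvature of a level set degenerates.

Rapcsák (Ref. 5) proposed to keep the line segments and to change the speed at which they are traversed. He showed that the functions in a certain subclass of the pseudoconvex functions become convex when the segments are parametrized by a suitable linear connection. He stressed that no metric enters this construction, and asked how far pseudoconvex functions are from convex ones.

Here the parameter is required to be the arc length of a metric in which segments are shortest. Such metrics are the subject of Hilbert's fourth problem (Refs. 6–8). Their convex functions are quasiconvex, and every convex feasible set still contains a shortest path between any two of its points. The second property is generally lost when arbitrary connections or Riemannian metrics are used for convexification, as by Wang and Ye (Ref. 9) and by Boumal, Criscitiello and Rebjock (Ref. 10).

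The question is whether Hilbert's geometries account for all smooth pseudoconvex functions. We settle it locally, at nonstationary points. They do in the plane, and on a dense open set in every dimension. They do not in general in dimension three or more, although a linear connection with straight paths always exists.

Section 2 contains the main theorem and a differential criterion. In Section 3, the metrics are constructed by applying the half-Laplacian along lines to a scalar potential. In Section 4, the counterexample is obtained by comparing the Crofton measures of nearby planes. Section 5 lists some open questions.

## 2. Pseudoconvex functions and projective metrics

Let $n\ge2$, let $A\subseteq\mathbb R^n$ be open and convex, and let $f\in C^\infty(A)$ have no stationary point. Such a function is pseudoconvex iff its lower level sets are convex (Ref. 4). In that case the quadratic form
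$$Q_x(T)=Hf(x)(T,T),\qquad T\in\mathcal T_x=\{T:\nabla f(x)\cdot T=0\},$$
is positive semidefinite. Here $Hf$ denotes the Hessian.

**Definition 2.1.** The *nullity* of $f$ at $x$ is $\nu(x)=\dim\ker Q_x$. It is the number of vanishing principal curvatures of the level set through $x$.

**Definition 2.2.** A *projective metric* on an open convex set is a continuous metric $d$ such that $d(X,Z)=d(X,Y)+d(Y,Z)$ whenever $Y\in[X,Z]$. A function $g$ is *$d$-convex* if it is a convex function of $d$-arc length on every segment, that is,
$$d(Y,Z)\,\big(g(Y)-g(X)\big)\le d(X,Y)\,\big(g(Z)-g(Y)\big),\qquad Y\in[X,Z].\tag{1}$$
We call $f$ *Hilbert convexifiable at $x_0$* if $\phi\circ f$ is $d$-convex for some projective metric $d$ on a convex neighborhood of $x_0$ and some strictly increasing function $\phi$.

If $d$ is required to be Euclidean, this is the local form of the classical problem.

**Theorem 2.1.** Let $0\le\nu_1\le\nu_2\le n-1$ be integers. The following are equivalent.

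(i) Every $C^\infty$ pseudoconvex function of $n$ variables without stationary points, whose nullity satisfies $\nu_1\le\nu(x)\le\nu_2$ everywhere, is Hilbert convexifiable at every point.

(ii) $\nu_1=\nu_2$ or $\nu_2\le1$.

The proof is completed in Section 4. The nullity is upper semicontinuous and integer-valued, so it is locally constant on a dense open set. This gives the following consequence.

**Corollary 2.1.** A $C^\infty$ pseudoconvex function without stationary points is Hilbert convexifiable at the points of a dense open set. If $n=2$, it is so at every point. For each $n\ge3$, there is such a function that fails to be so at some point.

The metrics constructed below are of a more special kind.

**Definition 2.3.** Let $k\ge2$. A *projective Finsler metric of class $C^k$* is a function $F(x,v)$, positive and $C^k$ for $v\neq0$, such that $F(x,tv)=|t|F(x,v)$, the Hessian of $F^2$ in $v$ is positive definite, and Hamel's equations hold (Ref. 6):
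$$F_{x_iv_j}=F_{x_jv_i}.\tag{2}$$

For fixed $v\ne0$, the form $\sum_iF_{v_i}(x,v)\,dx_i$ is closed by (2). It is bounded above by $F$, with equality in the direction $v$. Hence segments minimize $F$-length in a convex domain, and their lengths define a projective metric. We say *$F$-convex* for convexity in this metric. Put
$$P(x,v)=\frac{F_x(x,v)\cdot v}{2F(x,v)},\qquad a(x,v)=v\cdot\nabla\log|\nabla f(x)|,\qquad N=\frac{\nabla f}{|\nabla f|^2}.$$
The function $P$ is $C^1$ for $v\ne0$ and homogeneous of degree one, so it is Lipschitz in $v$.

**Lemma 2.1.** Let $f$ be pseudoconvex and let $F$ be a projective Finsler metric of class $C^2$. Suppose that, for some $C$ and all $x$ near $x_0$,
$$|P(x,T)-a(x,T)|\le C\sqrt{Q_x(T)},\qquad T\in\mathcal T_x.\tag{3}$$
Then $e^{Kf}$ is $F$-convex near $x_0$ for large $K$. Conversely, (3) holds near $x_0$ if $\phi\circ f$ is $F$-convex for some $\phi\in C^2$ with $\phi'>0$.

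**Proof.** A segment traversed at constant $F$-speed satisfies $\ddot x=-2P(x,\dot x)\dot x$. Write $\dot x=T+\beta N$ with $T\in\mathcal T_x$. Since $Hf(T,N)=a(x,T)$ and $P$ is Lipschitz in $v$,
$$\frac{(\phi\circ f\circ x)''}{\phi'}=Q_x(T)+2\beta\,\big(a(x,T)-P(x,T)\big)+\Big(\frac{\phi''}{\phi'}+O(1)\Big)\beta^2 ,$$
where the $O(1)$ term is bounded independently of $\phi$, $T$ and $\beta$. Both statements follow by considering the discriminant in $\beta$. □

**Remark 2.1.** The same computation applies to the linear connection with paths $\ddot x=-2P\dot x$, where $P=a-\frac K2\nabla f\cdot v$. For large $K$, it makes $f$ itself convex near $x_0$. The connection of Ref. 5 corresponds to $P=-\frac{\psi(x)}2\nabla f\cdot v$. Thus a convexifying space of straight paths always exists locally, and the issue is whether one can be chosen to come from a metric.

## 3. Existence of convexifying metrics

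**Theorem 3.1.** Let $f$ be $C^\infty$ and pseudoconvex, with $\nabla f(x_0)\ne0$. In each of the following cases, there are $K>0$ and a projective Finsler metric $F$ near $x_0$ such that $e^{Kf}$ is $F$-convex.

(a) The nullity is constant near $x_0$. Here $F$ can be taken of class $C^\infty$.

(b) $\nu(x_0)\le1$. Here $F$ can be taken of any prescribed finite class $C^k$, on a neighborhood depending on $k$. If $n=2$, it can be taken of class $C^\infty$.

Three lemmas are needed. For a compactly supported function $U$ on $\mathbb R^n$, define
$$G_U(x,v)=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{U(x)-U(x+tv)}{t^2}\,dt .\tag{4}$$
This is the Fourier multiplier $|\xi\cdot v|$ applied to $U$. It is therefore a form of the known integral representation of projective Finsler metrics (Refs. 7, 11). Its advantage here is that the values of $G_U$ along a line depend only on the values of $U$ on that line.

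**Lemma 3.1.** Let $k\ge2$ and $U\in C_c^{k+2}(\mathbb R^n)$. Then $G_U$ is $C^k$ for $v\ne0$, satisfies $G_U(x,tv)=|t|G_U(x,v)$, and solves (2). For $U$ supported in a fixed ball, the $C^k$ norm of $G_U$ on any compact subset of $\{v\neq0\}$ is at most $C\|U\|_{C^{k+2}}$.

**Proof.** We have
$$\pi G_U=\int_0^\infty\frac{2U(x)-U(x+tv)-U(x-tv)}{t^2}\,dt .$$
By Taylor's formula, the numerator is $t^2$ times a $C^k$ function. It equals $2U(x)$ for large $t$. This gives the regularity and the bound, and homogeneity follows by rescaling $t$. Finally,
$$\pi (G_U)_{x_iv_j}=-\int_0^\infty\frac{U_{x_ix_j}(x+tv)-U_{x_ix_j}(x-tv)}{t}\,dt$$
is symmetric in $i$ and $j$. □

The next lemma shows that a projective metric can be prescribed arbitrarily along one field of directions. Its proof adapts the derivative estimates used for degenerate elliptic equations (Ref. 12). We also use Glaeser's inequality (Ref. 13): a nonnegative $C^2$ function $\kappa$ on an open set satisfies $|\nabla\kappa|\le C\sqrt\kappa$ on compact subsets.

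**Lemma 3.2.** Let $T$ be a nonvanishing vector field and $h$ a positive function, both $C^\infty$ near $x_0$, and let $2\le k<\infty$. There is a projective Finsler metric of class $C^k$ near $x_0$ with
$$F(x,T(x))=h(x).\tag{5}$$
If $n=2$ and $T$ is tangent to the level curves of a $C^\infty$ pseudoconvex function without stationary points, then $F$ can be taken of class $C^\infty$.

**Proof.**

(I.) *Normalization.* By an affine change of variables, assume $x_0=0$ and $T(0)=e_1$. Dividing $T$ and $h$ by the first component of $T$, assume that this component is identically $1$. Multiplying $F$ by a constant, assume $h(0)=1$.

It suffices to treat $T(\rho x)$ and $h(\rho x)$ for one small $\rho>0$. We denote these again by $T$ and $h$. As $\rho\to0$, they tend to $e_1$ and $1$, with all derivatives, on the ball of radius $10$.

Write $\xi=(\xi_1,\xi')$. Let $\Theta(\xi)$ be the point reached at time $\xi_1$ by the integral curve of $T$ starting from $(0,\xi')$. The map $\Theta$ preserves the first coordinate and tends to the identity on the ball of radius $8$. Since $D\Theta\,e_1=T\circ\Theta$, Taylor's formula gives
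$$\Theta^{-1}\big(\Theta(\xi)+tT(\Theta(\xi))\big)=\xi+te_1+t^2B(\xi,t),\qquad|\xi|\le2,\ |t|\le3.$$
Both $B$ and $b=\pi\,(h-|T|)\circ\Theta$ tend to zero with all derivatives.

Fix a smooth function $\eta$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Multiply $B$ and $b$ by $\eta(|\xi|)$, so that they are defined for all $\xi\in\mathbb R^n$, and put
$$J_t\xi=\xi+te_1+t^2B(\xi,t).$$
Fix also $\sigma\in C_c^\infty(\mathbb R)$ with $|\sigma|\le\frac12$ and $\sigma(r)=r$ for $|r|\le\frac14$. We shall solve
$$\mathrm{p.v.}\!\int_{\mathbb R}\frac{V(\xi)-\eta(\sigma(\xi_1)+t)\,V(J_t\xi)}{t^2}\,dt=b(\xi),\qquad\xi\in\mathbb R^n.\tag{6}$$
The factor $\eta(\sigma(\xi_1)+t)$ equals $1$ for $|t|\le\frac12$ and vanishes for $|t|\ge3$.

(II.) *Solution of (6).* Removing the interval $|t|\le\epsilon$ from the integral gives the equation
$$\frac2\epsilon V-\mathcal K_\epsilon V=b,\qquad \mathcal K_\epsilon V(\xi)=\int_{\epsilon<|t|<3}\eta(\sigma(\xi_1)+t)\,V(J_t\xi)\,\frac{dt}{t^2}.\tag{7}$$
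For $|\alpha|=j$, the chain rule bounds $|\partial_\xi^\alpha(\eta\cdot V\circ J_t)|$ by
$$\big(1+c_jt^2|D_\xi B|\big)\max_{|\beta|=j}|\partial^\beta V(J_t\xi)|+c_jt^2\max_{|\beta|<j}|\partial^\beta V(J_t\xi)|,\tag{8}$$
where $c_j$ is independent of $\epsilon$ and of small $\rho$. Indeed, $DJ_t-I$ and the higher derivatives of $J_t$ contain the factor $t^2$, and the derivatives of the cutoff factor vanish for $|t|\le\frac12$.

Put $[V]_j=\max_{|\alpha|=j}\sup|\partial^\alpha V|$ and $m=k+3$. The integral of $t^{-2}$ over $\epsilon<|t|<3$ is $\frac2\epsilon-\frac23$. Hence, for small $\rho$,
$$[\mathcal K_\epsilon V]_j\le\Big(\frac2\epsilon-\frac12\Big)[V]_j+6c_j\sum_{i<j}[V]_i,\qquad j\le m.\tag{9}$$
Use the norm $\|V\|=\sum_{j\le m}\theta^j[V]_j$, with $\theta>0$ small and independent of $\epsilon$ and $\rho$. By (9), the operator norm of $\mathcal K_\epsilon$ is at most $\frac2\epsilon-\frac13$. The Neumann series therefore gives a solution $V_\epsilon$ of (7) with $\|V_\epsilon\|\le3\|b\|$.

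By the Arzelà–Ascoli theorem, a sequence $V_\epsilon$ with $\epsilon\to0$ converges locally in $C^{k+2}$ to a function $V$. The removed part of the principal value is $O(\epsilon)\|V_\epsilon\|_{C^2}$, so $V$ solves (6). Moreover, $\|V\|_{C^{k+2}}\to0$ as $\rho\to0$.

(III.) *The metric.* Put $U(x)=\eta(x_1)\eta(|x'|)V(\Theta^{-1}x)$. For small $\rho$, $|x|<\frac14$ and $\xi=\Theta^{-1}x$, we have
$$U(x)=V(\xi),\qquad U(x+tT(x))=\eta(\xi_1+t)V(J_t\xi),$$
where the last expression is zero for $|t|\ge3$. Thus (6) says that $G_U(x,T(x))=h(x)-|T(x)|$. By Lemma 3.1, $F=|v|+G_U$ is a projective Finsler metric for small $\rho$, and it satisfies (5).

(IV.) *The planar case.* Keep $\rho$ fixed, and orient the second axis so that $f$ increases along it. Then $\xi_2$ is an increasing function of $f$. By pseudoconvexity, $f(x+tT(x))\ge f(x)$. Hence $B=(0,B_2)$ with $B_2\ge0$, and Glaeser's inequality gives $|D_\xi B|\le C\sqrt{B_2}$.

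Let $m$ now be arbitrary, and insert the weight $e^{\lambda\xi_2}$ into the suprema defining $[V]_j$. The leading factor in (8) becomes
$$\big(1+Cc_jt^2\sqrt{B_2}\big)e^{-\lambda t^2B_2}\le\exp\frac{C^2c_j^2t^2}{4\lambda}\le1+\frac{t^2}{36}$$
for $|t|\le3$, $j\le m$ and large $\lambda$. So (9) holds for the weighted seminorms. Since $b$ has compact support, the same Neumann series shows that $V_\epsilon$ is locally bounded in $C^m$, uniformly in $\epsilon$. Hence $V$ and $F$ are $C^\infty$. □

The first assertion of the third lemma is the classical ruling of hypersurfaces of constant nullity (Ref. 14). Convexity makes its proof short.

**Lemma 3.3.** Let $f$ be pseudoconvex, with constant nullity $\nu\ge1$ on an open ball $\Omega$. Let $x\in\Omega$ and $T\in\ker Q_x$. On the chord $(x+\mathbb RT)\cap\Omega$, the function $f$ is constant and $1/|\nabla f|$ is affine.

**Proof.** Put $\mathbf n=\nabla f/|\nabla f|$. The differential of $(f,\mathbf n)$ has kernel $\ker Q_x$. The fiber of this map through $x$ is therefore a $\nu$-dimensional submanifold, closed in $\Omega$.

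The fiber is also the set of maximizers of the linear function $\mathbf n(x)\cdot(\,\cdot\,)$ on the convex set $\Omega\cap\{f\le f(x)\}$. So it is convex, and it must equal $(x+\ker Q_x)\cap\Omega$.

Extend $x$ and $T$ to smooth families with $f(x(s))=s$ and $T(s)\in\ker Q_{x(s)}$. Then $f(x(s)+tT(s))=s$. Differentiating in $s$ gives
$$1/|\nabla f(x+tT)|=\mathbf n(x)\cdot(x'+tT'),$$
which is affine in $t$. □

**Proof of Theorem 3.1.** If $\nu(x_0)=0$, the Euclidean metric satisfies (3). Otherwise, let $\mathcal N_x\subseteq\mathcal T_x$ be spanned by the eigenvectors of the $\nu(x_0)$ smallest eigenvalues of $Q_x$. Near $x_0$, the other eigenvalues are bounded away from zero. Since $P-a$ is Lipschitz in $v$, it is enough to verify (3) for $T\in\mathcal N_x$.

(a) We first construct a model potential. For $u(t)=\sqrt{(r^2-t^2)_+}$, one has the classical identity
$$\frac1\pi\,\mathrm{p.v.}\!\int\frac{u(t_0)-u(t)}{(t-t_0)^2}\,dt=1,\qquad|t_0|<r .$$
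Indeed, the left side is the outer normal derivative of the harmonic extension $\mathrm{Re}\,(\sqrt{r^2-\zeta^2}+i\zeta)$ of $u$ to the upper half-plane.

Take $\omega_0\in C_c^\infty(1,4)$ with integral $1$, and put
$$U_0(x)=\int\sqrt{(r-|x|^2)_+}\;\omega_0(r)\,dr=\int_0^\infty\sqrt r\;\omega_0(r+|x|^2)\,dr .$$
This function is smooth and supported in $|x|\le2$. Applying the identity on each line gives
$$G_{U_0}(x,v)=|v|,\qquad|x|<1.\tag{10}$$

Replace $f$ by $(f(x_0+\rho x)-f(x_0))/(\rho|\nabla f(x_0)|)$. On the ball of radius $6$, the map $\Pi(x)=|\nabla f(x)|\,x$ tends to the identity with all derivatives as $\rho\to0$. Let $U=U_0\circ\Pi$, extended by zero. By (10) and Lemma 3.1, $F=G_U$ is a $C^\infty$ projective Finsler metric on $|x|<\frac12$ for small $\rho$.

Let $|x|<\frac12$ and let $T\in\ker Q_x$ be a unit vector. By Lemma 3.3,
$$|\nabla f(x+tT)|=\frac{|\nabla f(x)|}{1+ct},\qquad|t|\le5,$$
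where $c=-a(x,T)$ is small. Therefore
$$\Pi(x+tT)=\Pi(x)+\tau\,D\Pi(x)T,\qquad\tau=\frac t{1+ct}.\tag{11}$$
It follows that $U(x+tT)=U_0(\Pi(x)+\tau D\Pi(x)T)$. This equality also holds for $|t|>5$, where both sides vanish.

The substitution $t\mapsto\tau$ preserves the measure $dt/t^2$. It also preserves the principal value, since $\tau=t+O(t^2)$. So (10) gives $F(x,T)=|D\Pi(x)T|$. Applying this at $x+tT$ for small $t$ and using (11), we obtain
$$F(x+tT,T)=(1+ct)^{-2}F(x,T).$$
Hence $P(x,T)=-c=a(x,T)$, and (3) holds.

(b) The smallest eigenvalue $\kappa\ge0$ of $Q_x$ is simple near $x_0$. Thus $\kappa$ and a corresponding unit eigenvector $T$ are smooth, and
$$Hf\,T=\kappa T+a(x,T)\nabla f.\tag{12}$$
By Lemma 3.2, there is a metric of the required class with $F(x,T(x))=|\nabla f(x)|^2$. Differentiating this identity along $T$ gives
$$2F\,(P-a)(x,T)=-F_v\cdot\partial_TT .$$
It remains to show that $|\partial_TT|\le C\sqrt\kappa$.

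Differentiating $|T|=1$ and $\nabla f\cdot T=0$ gives $\partial_TT=W-\kappa N$, with $W\in\mathcal T_x$ and $W\perp T$. By (12), $Hf(W,T)=0$, so $\partial_WT$ is orthogonal to both $T$ and $\nabla f$. Differentiating $\kappa=Hf(T,T)$ along $W$ therefore gives $\partial_W\kappa=D^3f(W,T,T)$.

Now differentiate (12) along $T$ and take the scalar product with $W$. The result is
$$Q_x(W)-\kappa|W|^2=\kappa\,a(x,W)-\partial_W\kappa .$$
The left side is at least a positive constant times $|W|^2$. Hence $|W|\le C(\kappa+|\nabla\kappa|)\le C\sqrt\kappa$ by Glaeser's inequality. This proves (3), and Lemma 2.1 completes the proof. □

**Example 3.1.** The function $f=x_1+\sqrt{x_1^2+x_2}$, $x_2>0$, is a standard nonconvexifiable example. Its level sets lie on the lines $x_2=s^2-2sx_1$, so $Q_x=0$. Along these lines, $1/|\nabla f|$ is proportional to $s-x_1$. Condition (3) asks that the length element on each of them be proportional to $dx_1/(s-x_1)^2$. This fails for the Euclidean metric, and Theorem 3.1 realizes it near each point by a smooth projective metric.

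## 4. An obstruction in three variables

In this section, $(x,y,z)$ are the coordinates of $\mathbb R^3$. Consider the polynomial
$$u(x,s)=s-\int_0^x(x-\zeta)(\zeta^2-s^2)^4\,d\zeta ,$$
and define $f$ near the origin by
$$f(x,y,z)=s\iff z=u(x,s).\tag{13}$$
The function $f$ is real-analytic, with $\nabla f(0)=e_3$. Since $u_{xx}=-(x^2-s^2)^4\le0$, its lower level sets in a small ball are convex. So $f$ is pseudoconvex there. Its nullity is $2$ where $x=\pm s$, and $1$ elsewhere.

**Theorem 4.1.** The function (13) is not Hilbert convexifiable at the origin.

No regularity is assumed beyond Definition 2.2. The idea is that the level set $f=s$ has two flat lines, whose tangent planes are only $O(s^9)$ apart. Convexity imposes conditions on the metrics of these two planes which differ at order $s^8$.

We use the following theorem of Pogorelov, Ambartzumian and Alexander (Refs. 7, 15, 16).

> For every projective metric on an open convex subset of the plane, there is a Borel measure on the lines meeting that set such that the distance of two points is the measure of the lines meeting the segment between them. The lines through any one point have measure zero.

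We call this measure the *Crofton measure*.

Suppose from now on that $g=\phi\circ f$ is $d$-convex near the origin. A segment is called *steep* if $|\Delta z|\ge\sqrt{\Delta x^2+\Delta y^2}$. Two lemmas prepare the contradiction.

**Lemma 4.1.** There are a cube $\Omega=(-\rho,\rho)^3$, $\rho<1$, and a constant $C$ such that
$$d(X,X')\le C\,|g(X)-g(X')|\tag{14}$$
for every steep segment $[X,X']\subset\Omega$. Moreover, $0<\phi'(s)<\infty$ for almost every $s\in(0,\rho/2)$.

**Proof.** For small $\rho$, the function $f$ increases upward along all steep segments in $[-10\rho,10\rho]^3$. A steep line meeting $\Omega$ crosses the levels $-4\rho$ and $-2\rho$ in this larger cube, below $\Omega$. By convexity, the slope of $g$ with respect to arc length between $X$ and $X'$ is at least $\phi(-2\rho)-\phi(-4\rho)$ divided by the $d$-diameter of the larger cube. This proves (14).

The monotone function $\phi$ has a finite derivative almost everywhere. In the plane $x=0$ we have $f=z$. Join $(0,0,s)$ to $(0,\rho/2,s)$ in this plane by a zigzag of $2M$ steep segments of height $\rho/(4M)$. By (14),
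$$0<d\big((0,0,s),(0,\rho/2,s)\big)\le2MC\Big(\phi\big(s+\tfrac{\rho}{4M}\big)-\phi(s)\Big).$$
Letting $M\to\infty$ shows that $\phi'(s)>0$ wherever it exists. □

Call $s\in(0,\rho/2)$ *good* if $0<\phi'(s)<\infty$.

Let $\mathcal P$ be a plane whose part above the square $\Sigma=(-\rho,\rho)^2$ lies in $\Omega$. Vertical projection turns the restriction of $d$ into a projective metric on $\Sigma$. Let $\mu_{\mathcal P}$ be its Crofton measure.

We describe lines by $y=p+qx$. Let $L_{\mathcal P}(x_0,x_1)$ be the length of the part $x_0\le x\le x_1$ of such a line, regarded as a function of $(p,q)$. Put $E_x=\partial_q-x\partial_p$. On the open set of $(p,q)$ for which this part lies in $\Sigma$, we have
$$2\mu_{\mathcal P}=E_{x_0}E_{x_1}\,\frac{L_{\mathcal P}(x_0,x_1)}{x_1-x_0}\tag{15}$$
in the sense of distributions.

To see this, take a quadrilateral with one side on $x=x_0$ and one on $x=x_1$. The sum of its diagonals minus the sum of its other two sides is twice the measure of the lines meeting both of the first two sides. In the coordinates $y_i=p+qx_i$, this says that $2\mu_{\mathcal P}=-\partial_{y_0}\partial_{y_1}L_{\mathcal P}$. Changing variables gives (15).

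**Lemma 4.2.** Let $s$ be good and let $x_*=s$ or $x_*=-s$. Let $\mathcal P$ be the tangent plane of the level set $f=s$ along $x=x_*$, and put $\gamma=u_{xs}(x_*,s)/u_s(x_*,s)$. Then
$$(\partial_p+\gamma E_{x_*})\,\mu_{\mathcal P}=0\qquad\text{on }\{|p+qx_*|<\rho\}.\tag{16}$$

**Proof.** The constants in this proof may depend on $s$. Let $r=1/M$, where the integer $M$ tends to infinity.

(I.) Put $s_0=s$ and $s_1=s+r^4$. Define $s_2,\dots,s_{2M}$ recursively by
$$u(x_*+r,s_{j+1})-2u(x_*,s_j)+u(x_*-r,s_{j-1})=0,\tag{17}$$
and let $\delta_j=s_j-s_{j-1}$. At levels within $r^2$ of $s$, we have $u_{xx}=O(r^4)$ for $|x-x_*|\le r$, and
$$u_s(x_*\pm r,\cdot)=u_s(x_*,s)\big(1\pm\gamma r+O(r^2)\big).$$
As long as the levels remain in this range, (17) therefore gives
$$\delta_{j+1}=\big(1-2\gamma r+O(r^2)\big)\delta_j+O(r^6).$$
By induction, for $j\le2M$, the gap $\delta_j$ is comparable to $r^4$ and $s_j-s=O(r^3)$. Consecutive gaps have ratio $1-2\gamma r+O(r^2)$. Hence $\delta_{j+M}/\delta_j\to e^{-2\gamma}$, uniformly for $j\le M$. Since $s$ is good,
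$$\frac{\phi(s_{2M})-\phi(s_M)}{\phi(s_M)-\phi(s_0)}\longrightarrow e^{-2\gamma}.\tag{18}$$

(II.) Let $(p,q)$ range over a compact subset of $\{|p+qx_*|<\rho\}$. Put
$$L_-=L_{\mathcal P}(x_*-r,x_*),\qquad L_+=L_{\mathcal P}(x_*,x_*+r).$$
By (14), a steep segment whose levels are within $\delta$ of the good level $s$ has length $O(\delta)$. Joining endpoints by two steep segments shows that $L_\pm=O(r)$.

Above the line $(p,q)$, consider the three points with abscissas $x_*-r,\,x_*,\,x_*+r$ and levels $s_{j-1},\,s_j,\,s_{j+1}$. They are collinear by (17). Their vertical projections to $\mathcal P$ have levels $s+O(r^6)$, so each point is at $d$-distance $O(r^3)$ from its projection. With $\Delta_j=\phi(s_j)-\phi(s_{j-1})>0$, inequality (1) gives
$$\Delta_{j+1}\ge\vartheta\Delta_j,\qquad\vartheta=\frac{L_+-Cr^3}{L_-+Cr^3}.$$
If $\vartheta>0$, then $\Delta_{j+M}\ge\vartheta^M\Delta_j$. Summing over $1\le j\le M$ and using (18) yields $\vartheta^M\le e^{-2\gamma}+o(1)$. Thus in all cases $\vartheta\le1-2\gamma r+o(r)$, and so
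$$(1+\gamma r)L_+-(1-\gamma r)L_-\le o(r^2).$$
Interchanging $x_*+r$ and $x_*-r$ in (17) gives the reverse inequality. Therefore, uniformly on the compact set,
$$(1+\gamma r)L_+-(1-\gamma r)L_-=o(r^2).\tag{19}$$

(III.) Apply the operator $r^{-1}E_{x_*-r}E_{x_*}E_{x_*+r}$ to (19). By (15),
$$\big[(1+\gamma r)E_{x_*-r}-(1-\gamma r)E_{x_*+r}\big]\mu_{\mathcal P}=o(r)$$
in the sense of distributions. The operator in brackets equals $2r(\partial_p+\gamma E_{x_*})$, which proves (16). □

**Proof of Theorem 4.1.** For small good $s$, let $\mathcal P_\pm$, $\mu_\pm$ and $\gamma_\pm$ be the planes, measures and numbers belonging to $x_*=\pm s$. Let $\mu_0$ be the Crofton measure of the plane $z=0$. Direct differentiation gives
$$u_x(\pm s,s)=\mp\tfrac{128}{315}s^9,\qquad\gamma_\pm=\mp c\,s^8(1+o(1)),\qquad c=\tfrac{128}{35}.\tag{20}$$
Since also $u(\pm s,s)=s+O(s^{10})$, both planes satisfy $|z-s|\le s^9$ above $\Sigma$. Equation (16) becomes
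$$\partial_p\mu_\pm=\pm c\,s^8(1+o(1))\,\partial_q\mu_\pm ,\tag{21}$$
where the factors $1+o(1)$ do not depend on $(p,q)$.

Fix a test function $\chi$ on $D=(-\rho,\rho)\times\mathbb R$. Choose $x_1\in(0,\rho)$ such that $|p+qx|<\rho$ whenever $|x|\le x_1$ and $(p,q)\in\operatorname{supp}\chi$. We use (15) with $x_0=0$ and this $x_1$. By continuity of $d$, it shows that $\mu_\pm\to\mu_0$ as distributions near $\operatorname{supp}\chi$, as $s\to0$.

The function $\psi(z)=g(0,0,z)+g(x_1,0,z)$ is increasing. Put
$$\omega(s)=\psi(s+s^9)-\psi(s-s^9).$$
Since $g$ does not depend on $y$, the triangle inequality and (14) give
$$|L_{\mathcal P_+}(0,x_1)-L_{\mathcal P_-}(0,x_1)|\le C\omega(s),$$
with $C$ independent of $s$. Hence, by (15),
$$\langle\partial_p\mu_+-\partial_p\mu_-,\chi\rangle=O(\omega(s)).\tag{22}$$

For small $z>0$, the small numbers $s$ with $|s-z|\le s^9$ are comparable to $z$ and lie in an interval of length $O(z^9)$. Fubini's theorem, applied to the finite Stieltjes measure of $\psi$, shows that $\omega(s)s^{-9}$ is integrable near $0^+$. Since $1/s$ is not integrable there and almost every $s$ is good, there is a sequence of good levels $s\to0$ with $\omega(s)=o(s^8)$.

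Along this sequence, (21) and (22) give $\langle\partial_q\mu_0,\chi\rangle=0$. Passing to the limit in (21) also gives $\langle\partial_p\mu_0,\chi\rangle=0$. As $\chi$ was arbitrary, $\mu_0$ is a constant multiple of $dp\,dq$ on $D$.

The distance from $(0,0,0)$ to $(0,\rho/2,0)$ equals $\mu_0([0,\rho/2]\times\mathbb R)$. It is therefore $0$ or $\infty$, a contradiction. □

**Proof of Theorem 2.1.** Theorem 3.1 shows that (ii) implies (i).

Suppose that (ii) fails. Then $\nu=\nu_2-1$ satisfies $\max(1,\nu_1)\le\nu\le n-2$. Take $y\in\mathbb R^{\nu}$ and $w\in\mathbb R^{n-2-\nu}$, and define a function of $(x,y,w,z)$ by the level sets $z=u(x,s)-|w|^2$. Near the origin, it is real-analytic and pseudoconvex, has no stationary point, and has nullity $\nu$ or $\nu+1$.

Its restriction to the $(x,y_1,z)$-space is (13). Projective metrics and their convex functions restrict to affine subspaces, so Theorem 4.1 shows that (i) fails. □

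Regarded as a function of $(x,z)$ alone, (13) is Hilbert convexifiable by Theorem 3.1. Thus adding a variable on which a function does not depend can destroy the property. For Finsler metrics, the obstruction persists even when the level sets contain no segments.

**Example 4.1.** Define $\tilde f$ near the origin by the level sets $z=u(x,s)-y^{20}$. It is real-analytic and pseudoconvex, and no level set contains a segment. We show that no projective Finsler metric $F$ of class $C^2$ near the origin makes $\phi\circ\tilde f$ convex with $\phi\in C^2$ and $\phi'>0$.

Suppose otherwise, so that (3) holds. Put $\Lambda(x,y,q)=F((x,y,s),(1,q,0))$. Hamel's equations give
$$\partial_q(\Lambda_x+q\Lambda_y)=2\Lambda_y,\qquad\Lambda_{qq}=m_s(y-qx,q),$$
where $m_s(p,q)$ is continuous in $(s,p,q)$.

Consider the point of the level $s$ with $x=\pm s$ and $y=O(s)$, and the tangent vector $T$ there whose first two components are $(1,q)$, with $q$ bounded. This pair is within $O(s^9)$ of $((\pm s,y,s),(1,q,0))$. Moreover, $Q(T)=O(s^{18})$ and $a(T)=-\gamma_\pm+O(s^9)$. Hence (3) gives
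$$\Lambda_x+q\Lambda_y+2\gamma_\pm\Lambda=O(s^9)\qquad\text{at }x=\pm s .$$
Differentiate three times in $q$ at fixed $y$, in the sense of distributions. This yields
$$\partial_pm_s+\gamma_\pm E_{\pm s}m_s=E_{\pm s}^3\,e_\pm,\qquad e_\pm=O(s^9).$$
In the variable $\tilde p=p/s$, the operators $E_{\pm s}=\partial_q\mp\partial_{\tilde p}$ do not depend on $s$. Subtract the two equations, divide by $s^8$, and let $s\to0$. By (20), the result is $\partial_qm_0(0,q)=0$.

Thus $F(0,(1,q,0))$ is a polynomial in $q$ of degree at most two. This is impossible for a norm, which tends to $+\infty$ linearly as $q\to\pm\infty$.

## 5. Concluding remarks

Near a nonstationary point, every smooth pseudoconvex function becomes convex when the segments are reparametrized by a suitable linear connection. If the parameter must be the arc length of a projective metric, and an increasing transformation of the values is allowed, the same is true in the plane and false from dimension three on. This gives one precise answer to the question of Ref. 5 on the difference between pseudoconvexity and convexity.

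All the existence results above are local and exclude minimizers. The following questions remain open.

(Q1) Can the metric in Theorem 3.1(b) be taken of class $C^\infty$ when $n\ge3$?

(Q2) Is every real-analytic pseudoconvex function whose level sets contain no segments Hilbert convexifiable at its nonstationary points? By Example 4.1, one cannot require both a $C^2$ Finsler metric and a $C^2$ transformation with positive derivative.

(Q3) For an individual function of $n\ge3$ variables, which condition characterizes the points at which it is Hilbert convexifiable?
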